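# Longer Walks Cost Less: Near-Optimal User-Persona Affinities

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (SIGIR 2025) infer customer personas by spreading known labels along random walks on a purchase graph. For $N$ nodes, $m$ edges and walk length $\ell$, their algorithm RevAff approximates all user-persona affinities to absolute error $\epsilon$ in $O(\ell^2(m+N\log(\ell N))/\epsilon)$ time. Randomized backward search achieves $\tilde O(\sqrt{Nm}/\epsilon)$ for short walks, but it too slows down as $\ell$ grows.

This paper shows that the cost can fall as the walks get longer. For a label matrix $L$, our randomized algorithm FlowAff meets the same error bound in time
$$\tilde O\Big(m+\mathrm{nnz}(L)+\frac{N+\sqrt{Nm/\ell}}{\epsilon}\Big).$$
Once $\ell\ge\min\{m/N,1/\epsilon\}$, this is $\tilde O(m+\mathrm{nnz}(L)+N/\epsilon)$, the size of the input plus the worst-case size of the output. We obtain the analogous bound for all-pairs Personalized PageRank. We also give a deterministic variant that replaces the factor $\ell^2$ of RevAff by $m^{o(1)}$, up to logarithms.

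## 1 Introduction

An e-commerce platform can describe its customers by readable labels called personas. Asking a large language model to label every customer is expensive. Shi et al. [1] therefore label a sample and score everyone else by the labels that a random walk encounters. Their main theorem bounds the time that RevAff needs to approximate these scores.

That bound multiplies the number of edges, the inverse error and the squared walk length. Techniques from the PageRank literature reduce the product, but they do not reach the output size $N/\epsilon$. Even if their dependence on $\ell$ is ignored, they cost $m/\epsilon$, $N/\epsilon^2$ or $\sqrt{Nm}/\epsilon$.

We exploit the fact that long walks give neighboring nodes similar scores. FlowAff samples the *differences* of scores across edges, separately for each column, and feeds them to a linear-system solver. An entropy inequality shows that few samples are needed.

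Our contributions are as follows.

- We compute all affinities in the time stated in the abstract (Theorem 2).
- We show that this time is nearly linear in the input size plus the worst-case output size when $\ell\ge\min\{m/N,1/\epsilon\}$ (Corollary 1).
- We give a deterministic variant with running time $\tilde O(\mathrm{nnz}(L)+m^{1+o(1)}/\epsilon)$ (Theorem 3).
- We improve all-pairs Personalized PageRank with absolute error on undirected graphs (Corollary 2).

## 2 Problem Formulation

### 2.1 Preliminaries

**Purchase histories.** The purchase graph $(U,V,E)$ is a simple bipartite graph of users and products, with no isolated nodes. Let $N=|U|+|V|$ and $m=|E|$, and let $d_a$ be the degree of node $a$. The adjacency and degree matrices are $A$ and $D$. The transition matrix $T=D^{-1}A$ has blocks $P$ from users to products and $P'$ from products to users. Put $W=PP'$.

**Notations.** Row $a$ of a matrix $X$ is $X[a]$, and $\|X\|_{\max}$ is its largest absolute entry. A matrix is *substochastic* if it is nonnegative and its row sums are at most 1. We count real arithmetic operations.

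The notation $\tilde O$ hides powers of $\log(N|R|\ell/\epsilon)$, where $R$ is the persona set. For a subroutine it also hides logarithms of that subroutine's parameters. "With high probability" (w.h.p.) means that the failure probability is any desired inverse polynomial in these quantities. Running times are expressed through
$$\Gamma(\alpha)=\min\Big\{\sum_a\sqrt{d_a},\ \ N+\sqrt{\alpha Nm}\Big\}\ \ge N .$$

### 2.2 User-Persona Affinities

The label matrix $L\in\mathbb R^{U\times R}$ of [1] is substochastic, and we assume nothing else about it. It is given as a list of its $\mathrm{nnz}(L)$ nonzero entries. The affinity matrix is
$$\Psi=\Pi L,\qquad \Pi=\frac1\ell\sum_{t=1}^{\ell}W^t .$$

**Goal.** Given $\epsilon\in(0,1/2]$, list the nonzero entries of a matrix $\hat\Psi$ with $\|\hat\Psi-\Psi\|_{\max}\le\epsilon$.

## 3 Related Work

We first review algorithms for random-walk probabilities, and then the sources of our tools.

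RevAff builds on the reverse push of Lofgren and Goel [2]. Adapted to our problem, Monte Carlo simulation [3] costs $\tilde O(\ell N/\epsilon^2)$, and the sketched dynamic program of Sarlós et al. [4] costs $\tilde O(\ell m/\epsilon)$.

The closest result is the randomized backward search (RBS) of Wang et al. [5, Theorem 4.2]. Summed over all targets, it gives absolute error $\epsilon$ in time $\tilde O(\sum_a\sqrt{d_a}/\epsilon)\le\tilde O(\sqrt{Nm}/\epsilon)$, for a constant teleport probability. It works hop by hop, so longer walks cost more. The bounds in [6, 7] concern constant relative error above a threshold, which does not give absolute error $\epsilon$ on large entries.

Recent local algorithms reduce [8] or remove [9] the dependence on the teleport probability, under degree-normalized error. Absolute error $\epsilon$ at a target $a$ requires their error parameter to be $\epsilon/d_a$. With [9], all targets therefore cost $(m/\epsilon)^{1+o(1)}$.

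Several ingredients below are borrowed.

- We use the dyadic Count-Min sketch [10], which [4] applied to random walks, and Laplacian solvers [11–13].
- Bounding the distance between neighboring walk distributions by an entropy increment is a known method; see Benjamini et al. [14].
- Our extrapolation follows the well-conditioned Richardson extrapolation of Low, Kliuchnikov and Wiebe [15].
- Sampling edges by squared potential differences appears in [16], and iterating with fresh edge samples appears in [17].
- Entrywise solvers fix coordinates scale by scale [18]. They order coordinates by magnitude, whereas we order them by effective resistance.

## 4 Solution Framework

This section solves the problem for walks of geometrically distributed length and a dense label matrix. It applies to every simple undirected graph without isolated nodes. All proofs are in Appendix A.

### 4.1 Main Idea

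Fix $\alpha\in(0,1]$ and a substochastic $X\in\mathbb R^{N\times B}$. Define
$$M=(1+\alpha)D-A,\qquad K=M^{-1},\qquad H=\alpha KDX .$$
Consider the walk that is killed with probability $\alpha/(1+\alpha)$ before each step. Then $H[a]$ is the expected row of $X$ at the node where the walk from $a$ is killed.

We will have $B=O(1/\epsilon)$, so we can afford $\tilde O(N)$ operations per column. That suffices to apply a preconditioner for $MH=\alpha DX$, but not to multiply by $M$. We therefore estimate the product with $M$ by sampling differences across edges. The noise tolerated near a node $a$ is proportional to $K[a,a]^{-1/2}$. The following inequality bounds the resulting number of samples.

**Lemma 1.** 
$$\sum_a\sqrt{K[a,a]}\sum_{b\sim a}\|H[a]-H[b]\|_1\ \le\ 2\sqrt{\ln(B+1)}\;\Gamma(\alpha).$$

An approximate preconditioner might carry large noise to nodes that cannot tolerate it. To prevent this, we freeze nodes in increasing order of $K[a,a]$ and lower the noise as we proceed.

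### 4.2 Subroutine Descriptions

For a node set $F$, let $K^F$ be $M[F,F]^{-1}$ padded with zeros. Let $E(F)$ be the set of edges with at least one endpoint in $F$, and write $\|x\|_M^2=x^\top Mx$.

**Preprocessing.** The matrix $M[F,F]$ is a weighted Laplacian with one ground node deleted, and $K[a,a]$ is the effective resistance from $a$ to the ground. In $\tilde O(m)$ time, Spielman and Srivastava [11] compute resistance estimates and a spectral sparsifier with $\tilde O(N)$ edges, both to any constant relative accuracy. Kyng and Sachdeva [12] compute an approximate Cholesky factorization to any constant spectral accuracy, in nearly linear time and size. We apply it to the sparsifier. Thus in $\tilde O(m)$ time we obtain, w.h.p.:

- numbers $\rho_a$ with $K[a,a]\le\rho_a\le2K[a,a]$;
- for a given $F$, a symmetric linear operator $Z$ with $\frac12K^F\preceq Z\preceq K^F$, applicable to a vector in $\tilde O(N)$ time.

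We analyze these steps, and the preprocessing in Lemma 2, as if each were drawn conditioned on its success. There are $\tilde O(1)$ such steps, so this changes the distribution of a run by an inverse polynomial in total variation.

**EdgeSample.** This routine sparsifies a difference of two rows without reading them in full.

**Lemma 2.** Given $Y\in\mathbb R^{N\times B}$, there is a preprocessing step that takes $\tilde O(NB)$ time, succeeds w.h.p., and supports the following queries. For nodes $a,b$ and $\sigma>0$, put $y=Y[a]-Y[b]$. The query returns a sparse row vector $z$ with $\mathbb Ez=y$ and $\operatorname{Var}z_r\le\sigma^2$ for all $r$. It takes expected time $\tilde O(1+\sum_r\min\{1,y_r^2/\sigma^2\})$. Given the preprocessing, different queries are independent.

**Refine.** The input is a set $F$, a matrix $Y_0$ that vanishes on $F$, and a noise level $\sigma$. The *target* $Y^*$ is the matrix that equals $Y_0$ outside $F$ and satisfies $MY^*=\alpha DX$ in the rows of $F$.

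Let $\tau\ge0$ be the least integer with $2^\tau\sigma^2\ge6m$, and put $\sigma_t^2=2^{\tau-t}\sigma^2$. For $t=0,\dots,\tau-1$, use EdgeSample on $Y_t$ to draw $z_{ab}$ at noise level $\sigma_t$ for each $ab\in E(F)$, and set
$$Y_{t+1}=Y_t+Z\Big(\alpha D(X-Y_t)-\sum_{ab\in E(F)}(e_a-e_b)z_{ab}\Big).$$
The routine returns $Y_\tau$. Its running time depends on
$$\mathrm{cost}_{F,\sigma}(Y)=\sum_{ab\in E(F)}\sum_r\min\Big\{1,\frac{(Y[a,r]-Y[b,r])^2}{\sigma^2}\Big\}.$$

**Lemma 3.** Suppose $\|Y^*\|_{\max}\le2$. Every column $\delta$ of $Y_\tau-Y^*$ vanishes outside $F$ and satisfies
$$\mathbb E\,\delta(a)^2\le4\sigma^2K[a,a]\ \text{ for all }a,\qquad \mathbb E\|\delta\|_M^2\le4\sigma^2N .$$
The expected running time is $\tilde O(m+NB+\mathrm{cost}_{F,\sigma}(Y^*))$.

**Diffuse.** Algorithm 1 calls Refine on a decreasing sequence of sets.

> **Algorithm 1: Diffuse**
>
> **Input:** $X$, $\alpha$, and an error $\eta\in(0,1)$.
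>
> 1. Let $F_i=\{a:\rho_a\ge2^i\}$, $i_0=\lfloor\log_2\min_a\rho_a\rfloor$ and $i_1=\lfloor\log_2\max_a\rho_a\rfloor$.
> 2. Set $s=i_1-i_0+1$, $\theta=\eta/(6s)$ and $\hat H=0$.
> 3. For $i=i_0,\dots,i_1$, run Refine$(F_i,\hat H,\theta2^{-i/2})$ independently $q$ times, where $q$ is odd and logarithmic. Copy the rows $F_i\setminus F_{i+1}$ of the entrywise median into $\hat H$.
> 4. Return $\hat H$.

**Theorem 1.** Diffuse, with a time limit and logarithmically many repetitions, takes $\tilde O(m+NB+\Gamma(\alpha)/\eta)$ time and achieves $\|\hat H-H\|_{\max}\le\eta$ w.h.p.

## 5 User-Persona Affinity Computation

We first express $\Pi$ through geometric walks, and then compress the personas into $O(1/\epsilon)$ columns.

### 5.1 Walks of Bounded Length

For $0<\beta\le1/2$, let $S_\beta=\beta W(I-(1-\beta)W)^{-1}$, which is a stochastic matrix. Choose $\alpha$ with $(1+\alpha)^{-2}=1-\beta$, so that $\beta/2\le\alpha\le\beta$.

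Suppose that $X$ vanishes on $V$. Eliminating the product rows from $MH=\alpha DX$ gives $H[U]=\frac{\alpha}{1+\alpha}(I-(1-\beta)W)^{-1}X[U]$. Hence
$$S_\beta X[U]=(1+\alpha)(2+\alpha)H[U]-\alpha(2+\alpha)X[U].\tag{1}$$
The first coefficient is less than 4. So one call to Diffuse applies $S_\beta$ with error at most $4\eta$.

**Lemma 4.** Let $J\ge1$ be an integer, $k_0=4J^2$, $k_1=k_0^2$ and $\ell\ge2k_1$. In time $\mathrm{poly}(J,\log\ell)$ one can find $c_{k_0},\dots,c_{k_1}$ with $\sum_k|c_k|\le2$ such that, for every substochastic $X\in\mathbb R^{U\times B}$,
$$\Big\|\Pi X-\sum_{k=k_0}^{k_1}\frac{c_k}{k}\sum_{j=1}^kS_{k/\ell}^{\,j}X\Big\|_{\max}\le5\sqrt m\,2^{-J}.$$

### 5.2 Fast Approximation

Pad $|R|$ to a power of two and arrange the personas in a binary tree of dyadic blocks. For a block $C$, let $L[u,C]$ and $\Psi[u,C]$ denote the sums of the entries over $C$.

> **Algorithm 2: FlowAff**
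>
> **Input:** the purchase graph, $L$, $\ell$ and $\epsilon$.
>
> 1. Let $B$ be the least power of two with $B\ge16/\epsilon$. For each level of the tree, independently draw logarithmically many hash functions $h$ from its blocks to $\{1,\dots,B\}$, each from a pairwise independent family.
> 2. For each $h$, form $X_h[u,j]=\sum_{C:h(C)=j}L[u,C]$. Compute $\Pi X_h$ to error $\epsilon/8$, using Lemma 4 and Diffuse. If $\ell$ is too small for Lemma 4, use EdgeSample hop by hop instead (Appendix A.6).
> 3. Estimate $\Psi[u,C]$, when needed, by the minimum of the computed values $(\Pi X_h)[u,h(C)]$ over the hash functions of its level.
> 4. For each user, descend from the root and discard every block whose estimate is below $\epsilon/2$. Output the surviving leaves with their estimates.

**Theorem 2 (main theorem).** For every purchase graph, substochastic $L$, walk length $\ell\ge1$ and $\epsilon\in(0,1/2]$, FlowAff w.h.p. returns $\hat\Psi$ with $\|\hat\Psi-\Psi\|_{\max}\le\epsilon$ and at most $4/\epsilon$ nonzero entries per row. Its running time is
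$$\tilde O\Big(m+\mathrm{nnz}(L)+\frac{\Gamma(1/\ell)}\epsilon\Big)\ \le\ \tilde O\Big(m+\mathrm{nnz}(L)+\frac{N+\sqrt{Nm/\ell}}{\epsilon}\Big).$$

**Corollary 1.** If $\ell\ge\min\{m/N,1/\epsilon\}$, the running time is $\tilde O(m+\mathrm{nnz}(L)+N/\epsilon)$. For every $\ell$ and $\epsilon$, there are arbitrarily large instances on which every valid output has $\Omega(N/\epsilon)$ nonzero entries.

Up to logarithms, the coefficient of $1/\epsilon$ improves on RevAff by a factor of $\ell^2\min\{m/N,\sqrt{\ell m/N}\}$. It improves on the $\sqrt{Nm}$ of RBS by $\sqrt{\min\{\ell,m/N\}}$, even if RBS is charged nothing for longer walks. For polylogarithmic $\ell$, it only matches RBS. The table shows the case $m=N^{3/2}$ and $\ell=1/\epsilon=\sqrt N$, with $\mathrm{nnz}(L)\le m$ and logarithms omitted.

| Method | Time |
|---|---|
| RevAff [1] | $N^3$ |
| Monte Carlo [3] or sketching [4], ignoring $\ell$ | $N^2$ |
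| RBS [5], ignoring $\ell$ | $N^{7/4}$ |
| **FlowAff** | $N^{3/2}$ |

RevAff is deterministic, and its bound can also be improved in that setting.

**Theorem 3.** For $\ell\le N^{O(1)}$, a matrix $\hat\Psi$ with $\|\hat\Psi-\Psi\|_{\max}\le\epsilon$ can be computed deterministically in $\tilde O(\mathrm{nnz}(L)+m^{1+o(1)}/\epsilon)$ time.

## 6 Personalized PageRank

The Personalized PageRank matrix with teleport probability $p\le1/2$ is $p(I-(1-p)T)^{-1}$. It equals $\alpha KD$ for $\alpha=p/(1-p)$. Run Algorithm 2 on all nodes with $L=I$, and call Diffuse directly in Step 2. The analysis in Appendix A.6 gives the following.

**Corollary 2.** On a simple undirected graph, all Personalized PageRank values can be computed to absolute error $\epsilon$, w.h.p., in time $\tilde O(m+(N+\sqrt{pNm})/\epsilon)$. For $p\le\max\{N/m,\epsilon\}$, this is $\tilde O(m+N/\epsilon)$.

## 7 Conclusion

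We have given an algorithm for user-persona affinities whose bound, up to logarithms, decreases with the walk length until it reaches the size of the input and output. We do not know whether the term $\sqrt{Nm/\ell}/\epsilon$ is necessary for short walks. The results are theoretical: the logarithmic factors are large, and we have not implemented the algorithms.

## A Proof of Theorems

### A.1 Proof of Lemma 1

Add a column to $X$ so that its rows sum to 1. This can only increase the left side. Since $K$ is entrywise nonnegative and $M\mathbf 1=\alpha D\mathbf 1$, the rows of $H$ are now probability distributions. Let $\lambda=\ln(B+1)$, let $\nu_a\in[0,\lambda]$ be the entropy of $H[a]$, and put
$$g_a=\sum_{b\sim a}\|H[a]-H[b]\|_1^2 .$$

The equation $(1+\alpha)d_aH[a]=\sum_{b\sim a}H[b]+\alpha d_aX[a]$ expresses $H[a]$ as a mixture. The entropy of a mixture is the average entropy of its components plus their average KL divergence from the mixture. Drop the nonnegative terms that involve $X[a]$ and apply Pinsker's inequality. This gives
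$$(M\nu)_a\ge\sum_{b\sim a}\mathrm{KL}(H[b]\,\|\,H[a])\ge g_a/2 .$$
Multiplying by $K$ and by $\mathbf 1^\top$, respectively, yields
$$Kg\le2\lambda\mathbf 1,\qquad \sum_ag_a\le2\alpha\sum_ad_a\nu_a\le4\alpha m\lambda.\tag{2}$$

The graph is simple, so the diagonal of $MK=I$ gives
$$d_aK[a,a]\le1+\sum_{b\sim a}K[b,a]\le1+\sum_bK[b,a].$$
Together with (2), this implies
$$\sum_ad_aK[a,a]g_a\le\sum_ag_a+\mathbf 1^\top Kg\le(4\alpha m+2N)\lambda .$$

By Cauchy–Schwarz, the sum in the lemma is at most $\sum_a\sqrt{d_aK[a,a]g_a}$. A second application bounds this by $\sqrt{N(4\alpha m+2N)\lambda}\le2\sqrt\lambda\,(N+\sqrt{\alpha Nm})$. Also, (2) gives $K[a,a]g_a\le2\lambda$, so the same sum is at most $\sqrt{2\lambda}\sum_a\sqrt{d_a}$. ∎

### A.2 Proof of Lemma 2

Pad $B$ to a power of two. For each dyadic block $C$ of columns, draw a Johnson–Lindenstrauss map of logarithmic dimension and store the image of every row restricted to $C$. This takes $\tilde O(NB)$ time. W.h.p., for all pairs of nodes and all blocks, subtracting two images and rescaling gives a number $v_C$ with $\|y_C\|_2^2\le v_C\le2\|y_C\|_2^2$.

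Define $p_C=\min\{1,\min_{C'\supseteq C}v_{C'}/\sigma^2\}$. Visit the root with probability $p_{\rm root}$, and visit each child $C$ of a visited block $C'$ with probability $p_C/p_{C'}$. Then every block $C$ is visited with probability $p_C$. Set $z_r=y_r/p_{\{r\}}$ at the visited leaves, and $z_r=0$ elsewhere.

Since $p_{\{r\}}\ge\min\{1,y_r^2/\sigma^2\}$, the estimate is unbiased and its variance is at most $\sigma^2$. Moreover, $p_C\le2\sum_{r\in C}\min\{1,y_r^2/\sigma^2\}$. Each visit takes $\tilde O(1)$ time, so summing over the $1+\log_2B$ levels proves the time bound. ∎

### A.3 Proof of Lemma 3

The operator $Z$ vanishes outside $F\times F$, so the rows outside $F$ never change. Fix a column, let $\delta_t$ be its error in $Y_t-Y^*$, and restrict all vectors to $F$. With $M_F=M[F,F]$,
$$\delta_{t+1}=(I-ZM_F)\delta_t-Z\zeta_t ,$$
where $\zeta_t$ is the sampling error. Given the past, $\zeta_t$ has mean zero. The edges are sampled independently, so its covariance is at most $\sigma_t^2(D-A)[F,F]\preceq\sigma_t^2M_F$.

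Put $x_t=M_F^{1/2}\delta_t$ and $Q=M_F^{1/2}ZM_F^{1/2}$, so that $\frac12I\preceq Q\preceq I$. We claim that
$$\mathbb E\,x_tx_t^\top\preceq4\sigma_t^2I.\tag{3}$$
For $t=0$, we have $\|\delta_0\|_\infty\le2$, and so $\|x_0\|_2^2\le16m+8\alpha m\le4\sigma_0^2$. Inductively,
$$\mathbb E\,x_{t+1}x_{t+1}^\top\preceq4\sigma_t^2(I-Q)^2+\sigma_t^2Q^2\preceq2\sigma_t^2I=4\sigma_{t+1}^2I .$$
This proves (3). Taking traces gives $\mathbb E\|\delta_t\|_M^2\le4\sigma_t^2N$. After padding with zeros, (3) also gives $\mathbb E\,\delta_\tau\delta_\tau^\top\preceq4\sigma^2K^F\preceq4\sigma^2K$.

For the running time we use
$$\min\{1,(x+y)^2\}\le2\min\{1,x^2\}+2y^2.\tag{4}$$
Since $\sigma_t\ge\sigma$, it follows that $\mathbb E\,\mathrm{cost}_{F,\sigma_t}(Y_t)\le2\,\mathrm{cost}_{F,\sigma}(Y^*)+8NB$. There are logarithmically many iterations. Lemma 2 bounds the sampling time of each, and applying $Z$ takes $\tilde O(NB)$ time. ∎

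### A.4 Proof of Theorem 1

**Facts about the killed walk.** The number $(1+\alpha)d_aK^F[b,a]$ is the expected number of visits to $a$ by the walk from $b$, before it is killed or is outside $F$. Hence $1/(2d_a)\le K[a,a]\le1/(\alpha d_a)$, and so $s=O(\log(N/\alpha))$. By the strong Markov property, for $a\in F$,
$$K^F[b,a]=K^F[a,a]\cdot\Pr\nolimits_b(\text{hit }a\text{ before being killed or being outside }F).\tag{5}$$
As $K^F$ is symmetric, $K^F[a,b]\le\min\{K^F[a,a],K^F[b,b]\}$.

Define $\mathrm{Ext}_Fx=x-K^FMx$. This vector agrees with $x$ outside $F$, and $M\,\mathrm{Ext}_Fx$ vanishes on $F$. Its value at $a$ is the expectation of $x$ at the first node outside $F$ on the walk from $a$, counted as zero if the walk is killed earlier. The map $\mathrm{Ext}_F$ is also an $M$-orthogonal projection. Therefore
$$\|\mathrm{Ext}_Fx\|_\infty\le\max_{b\notin F}|x(b)|,\qquad\|\mathrm{Ext}_Fx\|_M\le\|x\|_M.\tag{6}$$
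Taking $x=Ke_a$ gives
$$K[a,a]-K^F[a,a]\le\max_{b\notin F}K[b,b].\tag{7}$$

**Accuracy.** From here on, $\sigma_i=\theta2^{-i/2}$ denotes the noise level of stage $i$. Let $Y_i^*$ be the target of that stage, and write the median of its runs as $Y_i^*+\Lambda_i$. Since $F_{i_0}$ contains every node, $Y^*_{i_0}=H$. Since $F_{i_1+1}$ is empty, the output is $Y^*_{i_1+1}$.

Both $Y^*_i$ and $Y^*_{i+1}$ satisfy the linear system on $F_{i+1}$, and they differ by $\Lambda_i$ outside it. Hence
$$Y_i^*=H+\sum_{j<i}\Phi_j,\qquad\Phi_j=\mathrm{Ext}_{F_{j+1}}\Lambda_j.\tag{8}$$
Call stage $j$ *good* if all entries of $\Lambda_j$ outside $F_{j+1}$ have absolute value at most $6\theta$. In that case $\|\Phi_j\|_{\max}\le6\theta$ by (6).

Suppose all stages before $i$ are good. Then $\|Y_i^*\|_{\max}\le1+\eta\le2$, so Lemma 3 applies. For $a\in F_i\setminus F_{i+1}$ we have $K[a,a]<2^{i+1}$, so each run has mean squared error at most $8\theta^2$ in each entry of row $a$. That error exceeds $6\theta$ with probability less than $1/4$. Moreover, $\Lambda_i$ vanishes outside $F_i$. A Chernoff bound for the median shows that stage $i$ is good w.h.p. If all stages are good, (8) bounds the final error by $6s\theta=\eta$.

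**Running time.** We count the time up to the end of the first stage that is not good, if there is one. By (4), (8), Cauchy–Schwarz and $\min\{1,x^2\}\le|x|$,
$$\mathrm{cost}_{F_i,\sigma_i}(Y_i^*)\le\frac2{\sigma_i}\sum_{ab\in E(F_i)}\|H[a]-H[b]\|_1+\frac{2s}{\sigma_i^2}\sum_{j<i}\sum_{\phi}\sum_{ab\in E(F_i)}(\phi(a)-\phi(b))^2,\tag{9}$$
where $\phi$ ranges over the columns of $\Phi_j$. Name the endpoints of each edge so that $a\in F_i$. Then $1/\sigma_i\le\sqrt{2K[a,a]}/\theta$, so the first term is $\tilde O(\Gamma(\alpha)/\eta)$ by Lemma 1. We bound the innermost sum of the second term in two cases.

*Case $j\ge i-2$.* Let $\delta^1,\dots,\delta^q$ be the errors of the runs of stage $j$ in this column, and let $x$ be their entrywise median. For all nodes $a,b$,
$$|x(a)-x(b)|\le\max_k|\delta^k(a)-\delta^k(b)|,\qquad|x(a)|\le\max_k|\delta^k(a)| .$$
Recall that $\|x\|_M^2=\sum_{ab\in E}(x(a)-x(b))^2+\alpha\sum_ad_ax(a)^2$. With (6), we get $\|\phi\|_M^2\le\|x\|_M^2\le\sum_k\|\delta^k\|_M^2$. By Lemma 3, the innermost sum has expectation at most $4q\sigma_j^2N\le16q\sigma_i^2N$.

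*Case $j\le i-3$.* Put $F=F_{j+1}$. For $a\in F_i$, (7) gives
$$K^F[a,a]\ge2^{i-1}-2^{j+1}\ge2^{i-2}.$$
Let $\xi$ be the probability that the walk from $b$ is killed or is outside $F$ before it hits $a$. Put $\omega_{ab}=(e_a-e_b)^\top K(e_a-e_b)$. Using (5), $K^F[b,b]\ge K^F[a,b]$ and $K^F\preceq K$, we get
$$\xi=\frac{K^F[a,a]-K^F[b,a]}{K^F[a,a]}\le\frac{\omega_{ab}}{2^{i-2}} .$$
By the walk interpretation of $\mathrm{Ext}_F$, we have $\phi(b)=(1-\xi)\phi(a)+\xi v$ for some $v$ with $|v|\le6\theta$. Therefore
$$(\phi(a)-\phi(b))^2\le144\,\theta^2\xi^2\le144\,\theta^2\xi\le576\,\sigma_i^2\omega_{ab}.$$
Since $\sum_{ab\in E}\omega_{ab}=\operatorname{tr}(K(D-A))\le N$, the innermost sum is at most $576\,\sigma_i^2N$.

The second term of (9) thus has expectation $\tilde O(NB)$. By Lemma 3, the expected total time is $\tilde O(m+NB+\Gamma(\alpha)/\eta)$.

Finally, abort a run, returning zero, when it exceeds ten times this bound. By Markov's inequality, a run finishes with error at most $\eta$ with probability at least $4/5$. The entrywise median of logarithmically many independent runs is then accurate w.h.p. ∎

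### A.5 Proof of Lemma 4

**Coefficients.** Let $p$ be a polynomial of degree at most $J$, and let $\|p\|$ be its maximum modulus on $[0,1/k_0]$. Markov's inequality for polynomials gives $\|p'\|\le2J^2k_0\|p\|$. Every point of this interval lies within $k_0^{-2}$ of some $1/k$ with $k_0\le k\le k_1$. Hence $\|p\|\le\max_k|p(1/k)|+\|p\|/2$, and in particular
$$|p(1/\ell)|\le2\max_k|p(1/k)| .$$
By the Hahn–Banach theorem, there are $c_k$ with $\sum_k|c_k|\le2$ and $\sum_kc_kp(1/k)=p(1/\ell)$ for all such $p$. They can be found by a rational linear program of size $\mathrm{poly}(J,\log\ell)$.

**Scalar error.** Fix $w\in(0,1)$, and put
$$u=\frac{\ell(1-w)}w,\qquad f(z)=\frac{1-(1+uz)^{-1/z}}u .$$
When $W$ is replaced by $w$, the matrix $S_{k/\ell}$ becomes $(1+u/k)^{-1}$. So $\frac1k\sum_{j=1}^kS_{k/\ell}^{\,j}$ becomes $f(1/k)$. Likewise $\Pi$ becomes $f(1/\ell)$, because $w=(1+u/\ell)^{-1}$. We claim that
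$$\Big|f(1/\ell)-\sum_kc_kf(1/k)\Big|\le5\cdot2^{-J}.\tag{10}$$

If $u\ge J$, then $(1+u/k)^{-k}\le2^{-J}$ for all $k\ge J$, including $k=\ell$. Since $\sum_kc_k=1$, the terms $1/u$ cancel, and the error is at most $3\cdot2^{-J}$.

If $u<J$, then $f$ is analytic on the disc $|z|\le1/(2J)$. On this disc, $x=\log(1+uz)/z$ satisfies $|x-u|\le u/2$. Hence $\operatorname{Re}x\ge0$ and $|f(z)|=|1-e^{-x}|/u\le|x|/u\le3/2$. By Cauchy's estimates, the Taylor polynomial of degree $J$ is within $\frac32\,2^{-J}$ of $f$ on $[0,1/(4J)]$. The coefficients $c_k$ are exact on that polynomial, so the error is at most $\frac92\,2^{-J}$.

This proves (10). By continuity, the bound also holds at $w=0$ and $w=1$.

**Matrix error.** Let $D_U$ be the degree matrix of the users. The matrix $D_U^{1/2}WD_U^{-1/2}$ is symmetric, with spectrum in $[0,1]$. Each column $x$ of $X$ satisfies $\|D_U^{1/2}x\|_2\le\sqrt m$, and all degrees are at least 1. The lemma follows from (10) and the spectral theorem. ∎

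### A.6 Proof of Theorem 2

We first show that, for a substochastic $X$ with $B$ columns, $\Pi X$ can be computed to error $\eta$, w.h.p., in time
$$\tilde O(m+NB+\Gamma(1/\ell)/\eta).\tag{11}$$

**Chaining.** Suppose $\hat Y$ is within $\eta'$ of a substochastic $Y$ in every entry. Then the entrywise maximum $\max\{\hat Y-\eta',0\}$ lies between $0$ and $Y$. It is therefore substochastic, and it is within $2\eta'$ of $Y$. We make this correction after every approximate multiplication. Stochastic matrices do not increase $\|\cdot\|_{\max}$, so the errors of successive multiplications at most add. Let $J=\lceil\log_2(10\sqrt m/\eta)\rceil$, so that $k_1=16J^4=\tilde O(1)$.

**Long walks.** If $\ell\ge2k_1$, the formula of Lemma 4 has error at most $\eta/2$. Evaluate it using (1) and Theorem 1, with error $\eta/(4k_1)$ per corrected multiplication. Since $\sum_k|c_k|\le2$, this adds at most $\eta/2$. There are at most $k_1^2$ multiplications. Each has $\alpha\le k_1/\ell$, and hence $\Gamma(\alpha)\le\sqrt{k_1}\,\Gamma(1/\ell)$. This gives (11).

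**Short walks.** If $\ell<2k_1$, extend $X$ by zeros on $V$ and multiply by $T$ a total of $2\ell=\tilde O(1)$ times, with $\eta'=\eta/(4\ell)$. For a substochastic $Y$, we have
$$(TY)[a]=Y[a]-\frac1{d_a}\sum_{b\sim a}(Y[a]-Y[b]).$$
Apply Lemma 2 to each term with $\sigma=\eta'\sqrt{d_a}/2$, the degree scaling used by RBS [5]. Each entry then has variance at most $\eta'^2/4$. Row $a$ takes expected time $\tilde O(B+d_a+\sqrt{d_a}/\eta')$, because $\|Y[a]-Y[b]\|_1\le2$. Time limits and medians, as in A.4, give error $\eta'$ w.h.p.

Averaging the even iterates gives $\Pi X$ to error $\eta$. Since $\sum_a\sqrt{d_a}\le\sqrt{2Nm}$, we have $\sum_a\sqrt{d_a}\le\sqrt{2\ell}\,\Gamma(1/\ell)$. So (11) holds in this case too.

**Recovering the personas.** There are $\tilde O(1)$ hash functions. Each $X_h$ is substochastic and is built in $\tilde O(\mathrm{nnz}(L)+NB)$ time. By (11), and since $NB=O(\Gamma(1/\ell)/\epsilon)$, Step 2 meets the time bound.

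The entry $(\Pi X_h)[u,h(C)]$ equals $\Psi[u,C]$ plus the mass of the other blocks in the same bucket. This *collision mass* is nonnegative and has expectation at most $1/B\le\epsilon/16$. It is therefore at most $\epsilon/8$ with probability at least $1/2$. A union bound over users and blocks shows that, w.h.p., all estimates in Step 3 have error at most $\epsilon/4$.

A surviving block then has mass at least $\epsilon/4$. So at most $4/\epsilon$ blocks survive per user and level, and we abort if more do. The descent takes $\tilde O(N/\epsilon)$ time. A discarded block has mass below $3\epsilon/4$, so zero is a valid estimate for each of its personas. ∎

### A.7 Proof of Corollary 1

If $\ell\ge m/N$, then $\sqrt{Nm/\ell}\le N$. If $\ell\ge1/\epsilon$, then $\sqrt{Nm/\ell}/\epsilon\le\sqrt{m\cdot N/\epsilon}\le m+N/\epsilon$.

For the lower bound, take disjoint stars, each with one product and $k=\lfloor1/(2\epsilon)\rfloor$ users. Give each user a separate persona, so that $L=I$. For every $\ell$, each row of $\Psi$ has $k$ entries equal to $1/k\ge2\epsilon$. All of these $k|U|=\Omega(N/\epsilon)$ entries must be nonzero in $\hat\Psi$. ∎

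### A.8 Proof of Theorem 3

Chuzhoy et al. [13] solve Laplacian systems with polynomially bounded weights deterministically, to relative energy-norm error $\delta$, in $m^{1+o(1)}\log(1/\delta)$ time. Since $|x(a)|\le\sqrt{K[a,a]}\,\|x\|_M$, a polynomially small $\delta$ gives entrywise accuracy. In A.6, use this solver on each column in place of Diffuse, and use exact multiplication for short walks. For $O(1/\epsilon)$ columns, this computes $\Pi X$ to error $\eta=\epsilon/10^4$ in $\tilde O(m^{1+o(1)}/\epsilon)$ time.

It remains to choose the hash functions. We perform the descent one level at a time, for all users together. At each level, a set $\mathcal C$ of $O(N/\epsilon)$ pairs $(u,C)$ needs estimates with error at most $\epsilon/4$.

Let $j=\lceil\log_2(200/\epsilon)\rceil$ and $\gamma=1/(4j)$. Encode the blocks by a binary code of length $\tilde O(1)$ in which distinct codewords agree on at most a $\frac12+\gamma$ fraction of the positions. A Reed–Solomon code concatenated with a Hadamard code has this property. Appending a uniformly random code position to a hash function multiplies the collision mass of each pair by at most $\frac12+\gamma$ in expectation.

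Start with the constant hash function and append $j$ positions, one at a time. Each time, try all positions and keep one that minimizes the average over $\mathcal C$ of the computed $(\Pi X_h)[u,h(C)]$. Up to error $\eta$, this average is a constant plus the average collision mass. The final $h$ has $2^j=O(1/\epsilon)$ buckets, and its average collision mass is at most
$$(\tfrac12+\gamma)^j+8\eta\le\epsilon/100 .$$
So at least half of the pairs have collision mass at most $\epsilon/50$.

To recognize such pairs, compute the average decrease in the bucket mass of each pair when one more position is appended. The true average decrease lies between one quarter of the collision mass and all of it, and we compute it to within $2\eta$. Accept a pair if its computed decrease is at most $\epsilon/40$. Then at least half of the pairs are accepted. Every accepted pair has collision mass at most $4(\epsilon/40+2\eta)\le\epsilon/8$, so its computed bucket mass is an estimate with error at most $\epsilon/4$.

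Remove the accepted pairs and repeat. After $O(\log(N/\epsilon))$ rounds, $\mathcal C$ is empty. In total we form $\tilde O(1)$ matrices $X_h$ and multiply each by $\Pi$, which proves the time bound. ∎
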